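# The optimal parallel speed-up of Metropolis–Hastings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel MCMC methods evaluate the target density at $N$ states per round, and then select among these states or weight them. We determine the best worst-case speed-up that any such method can achieve. Suppose that a Metropolis chain has relaxation time at most $T$ and that draws from a warm start are available. At fixed accuracy, sampling takes $\Theta(1+T/\log N)$ rounds. So does integration with non-negative weights, which includes Rao-Blackwellised and adaptive multiple proposal MCMC. Integration with unrestricted estimators takes $\Theta(1+T/\log^2N)$ rounds. The lower bounds hold for all $N$ and $T$, against algorithms that know the proposal, may evaluate the density anywhere, and have unlimited computing power. We also show that the speed-up is at most polylogarithmic for ordinary random-scan Metropolis on the unit cube.

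## 1 Introduction

When the likelihood is expensive, the running time of Markov chain Monte Carlo is governed by the number of density evaluations that must be made one after another. With $N$ processors, $N$ evaluations can be made in each round. Independent chains use them to reduce variance, whereas multiple proposal MCMC (Tjelmeland, 2004; Calderhead, 2014) spends them on a single chain. Schwedes and Calderhead (2021) add a Rao-Blackwellised estimator, which gives every proposal a weight, and a kernel learnt from the weighted states. They report large gains over parallel chains. This raises the question of how much can be gained if the evaluation points, the adaptation and the weights are all chosen in the best possible way.

Earlier answers concern particular algorithms or particular targets. Prefetching simulates about $\log_2N$ Metropolis steps per round on any target (Brockwell, 2006), and more when acceptances can be predicted (Angelino et al., 2014). Pozza and Zanella (2024) show that reversible propose-then-select kernels improve the spectral gap by at most a factor $N$, and only polylogarithmically for Gaussian random walks on smooth, strongly log-concave targets. Their bounds do not cover general estimators or algorithms with memory. Indeed, other methods achieve polynomial speed-ups under regularity assumptions (Feng et al., 2019; Grazzi and Zanella, 2025; Pozza and Zanella, 2026).

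Lower bounds against all parallel algorithms go back to Nemirovski (1994) in optimisation. They are also known for log-concave sampling (Zhou et al., 2025; Dogariu, 2026) and for counting oracles (Anari et al., 2024). To our knowledge, it was not known whether rapid mixing of a Metropolis chain is by itself enough for a speed-up polynomial in $N$.

In this paper we show that it is not, and we find the exact order of the speed-up (Section 2). Prefetching is worst-case optimal among all samplers, up to constants. Adaptation and non-negative weights cannot improve on it. Signed weights gain one further factor of $\log N$, and no method gains more.

The upper bounds, in Section 3, combine classical tools. The main contribution is the lower bound of Section 4, which constructs a rapidly mixing Metropolis chain on which the discoveries of different processors cannot be merged. Section 5 gives a nearly matching bound for a standard proposal. Proofs are collected in the Appendix.

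## 2 Parallel MCMC as a query problem

### 2.1 Algorithms and tasks

Let $\kappa$ be a symmetric proposal kernel on a space $\Omega$. An *instance* consists of an unnormalised density $\tilde\pi$ with normalisation $\pi$, an initial distribution $\mu$, and an integrand $f$. Let $P$ be the Metropolis kernel built from $\kappa$ and $\pi$. Given $T\ge1$ and $W\ge 2$, the instance is *admissible* if

$$|f|\le1,\qquad \mu\le W\pi,\qquad \langle u,(I-P)u\rangle_\pi\ge T^{-1}\operatorname{Var}_\pi(u)\quad\text{for all }u\in L^2(\pi).$$

An *$(N,L)$-algorithm* knows $\Omega$, $\kappa$ and all numerical parameters, and receives $NL$ independent draws from $\mu$. In each of $L$ rounds it chooses at most $N$ arbitrary points of $\Omega$ and is told $\tilde\pi$ at these points. Its choices may depend in any way on the past and on internal randomness. We consider three tasks at accuracy $\varepsilon$.

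* **Sampling.** Return a point whose law is within $\varepsilon$ of $\pi$ in total variation.
* **Positive weighting.** Return points $y_i$ and weights $w_i\ge0$ summing to one, such that $\mathbb E\big(\sum_iw_if(y_i)-\pi(f)\big)^2\le\varepsilon^2$ for every $|f|\le1$.
* **Estimation.** Each evaluation also returns the value of $f$. Return any estimate of $\pi(f)$ with mean squared error at most $\varepsilon^2$.

Multiple proposal MCMC is an algorithm of the first kind. The Rao-Blackwellised Algorithms 2 and 3 of Schwedes and Calderhead (2021) are of the second kind, as are self-normalised importance sampling and sequential Monte Carlo, whenever they access the target only through density evaluations.

Let $L_{\rm samp}$, $L_+$ and $L_{\rm est}$ be the least $L\ge1$ such that, for every $(\Omega,\kappa)$, some $(N,L)$-algorithm performs the respective task on all admissible instances. Selecting $y_i$ with probability $w_i$ shows that $L_{\rm samp}\le L_+$.

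### 2.2 The optimal number of rounds

**Theorem 2.1.** *Fix $W\ge2$ and $0<\varepsilon\le1/10$. For all $T\ge1$ and $N\ge2$,*

$$L_{\rm samp}\asymp L_+\asymp1+\frac{T}{\log N},\qquad L_{\rm est}\asymp1+\frac{T}{\log^2N}.$$

*The constants in the lower bounds are absolute. Those in the upper bounds depend only on $W$ and $\varepsilon$.*

*Proof.* Combine Proposition 3.1 and Theorem 4.3. □

For bounded $N$, all three quantities are of order $T$. The optimal speed-ups are therefore $\log N$ and $\log^2N$, until only a bounded number of rounds remains.

## 3 Attaining the bounds

### 3.1 Intuition

We run about $\sqrt N$ chains and give each about $\sqrt N$ processors for prefetching. This gains one factor of $\log N$. For the second factor, we stop the chains before they mix and extrapolate to equilibrium. Extrapolation of degree $D$ shortens the run by a factor of order $D$, at a cost in variance that is exponential in $D$. Averaging over the chains pays for $D\asymp\log N$.

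### 3.2 Relation to extrapolation methods

The weights below are those of Chebyshev semi-iteration (Golub and Varga, 1961), applied to a thinned chain. Trading variance for a logarithmic range of extrapolation is familiar from Orlitsky et al. (2016). Signed corrections of burn-in bias also occur in unbiased MCMC (Jacob et al., 2020).

### 3.3 Formal derivation

Write $\bar P=(I+P)/2$. For a degree $D$ and a thinning interval $\tau$, put $\xi=e^{-\tau/(2T)}$ and define weights $w_j$ by

$$q(x)=\frac{C_D(2x/\xi-1)}{C_D(2/\xi-1)}=\sum_{j=0}^Dw_jx^j,\tag{1}$$

where $C_D$ is the Chebyshev polynomial of the first kind. The weights sum to one and alternate in sign.

> **Algorithm 1: Prefetching with signed weights**
>
> **Input:** integers $m,k,D,\tau$ with $m2^k\le N$.
>
> 1. Start $m$ independent $\bar P$-chains $X^{(1)},\dots,X^{(m)}$ from $\mu$.
> 2. In each round and for each chain, draw a proposal for every possible accept/reject history in the next $k$ steps. Evaluate these $2^k-1$ proposals and the current state. Then follow the realised history for $k$ steps.
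> 3. After $D\tau$ steps, return $m^{-1}\sum_{i=1}^m\sum_{j=0}^Dw_jf(X^{(i)}_{j\tau})$.

**Proposition 3.1.** *Let $a=\log(4\sqrt W/\varepsilon)$. There are absolute constants $C_0,C$ such that, for $N\ge C_0\varepsilon^{-8}$,*

$$L_+\le C\Big(1+\frac{Ta}{\log N}\Big),\qquad L_{\rm est}\le C\Big(1+\frac{Ta^2}{\log^2N}\Big).$$

*For every $N\ge2$, both quantities are at most $CTa/\varepsilon^2$.*

*Proof.* See Appendix A.1. □

The proof also applies to any non-symmetric Metropolis–Hastings proposal that does not itself require evaluations of the target.

## 4 Lower bounds for all algorithms

### 4.1 Intuition

Consider a state with $d\asymp T$ coordinates, and a hidden score $S$ that is a normalised sum of independent random contributions, one per coordinate. The initial draws have low scores, and $f$ vanishes unless the score is high. Changing $r$ coordinates moves the score by about $\sqrt{r/d}$. A sampler must therefore change order $d$ coordinates. An estimator needs only one of its many states to have a high score, so order $d/\log N$ changes may suffice.

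To limit progress to $\log N$ changes per round, we require a key for each change, which fits with probability $1/2$. On a product space this fails, because different processors can find keys for different coordinates and then combine them. We prevent this by letting the state record information about the order of past moves. The difficulty is to record enough to rule out merging while keeping the relaxation time of order $d$.

### 4.2 Relation to earlier constructions

The algebra below is a version of the one in Milnor (1954), and we use the shuffle identity of Ree (1958). Spectral gaps are obtained from angles between subgroups of Heisenberg groups by Ershov and Jaikin-Zapirain (2010), and related coset geometries appear in Kaufman and Oppenheim (2018). Lemma 4.1(b) is modelled on the nesting of neighbourhoods in complexes without induced squares (see Januszkiewicz and Świątkowski, 2003, for such complexes). We prove the properties we need directly.

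### 4.3 The state space

Fix integers $d\ge2$ and $K\ge9\,d!$, and a prime $p>K$. Take letters $t_{ik}$ with $i\in[d]$ and $k\in[K]$, and call $i$ the *type* of $t_{ik}$. A *word* is a string of letters of distinct types.

Consider the algebra over $\mathbb F_p$ whose basis consists of all words, including the empty word $1$. The product of two words is their concatenation, or zero if a type is repeated. Write $g(w)$ for the coefficient of $w$ in $g$, and $\operatorname{depth}(g)$ for the greatest length of a word with $g(w)\ne0$.

Let $V_i$ be the span of the letters of type $i$. Since $V_iV_i=0$, the set $1+V_i$ is a group. Let $G$ be generated by all these groups, and $G_{\setminus i}$ by all except the $i$th. Put

$$v_i(\beta)=\sum_{k=1}^K\beta^kt_{ik},\qquad \alpha_i(g)=g(t_{i1}).$$

An *$i$-move* with value $\beta\in\mathbb F_p$ is the map

$$g\longmapsto g\,\big(1+v_i(\beta)-v_i(\alpha_i(g))\big).\tag{2}$$

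It sets $\alpha_i$ to $\beta$ and leaves the other $\alpha_j$ unchanged. The $p$ possible results form an equivalence class containing $g$, which we call an *$i$-line*. Let $X$ be the set of elements reachable from $1$ by moves. On $X$ we have $g(t_{ik})=\alpha_i(g)^k$.

The $d$ *vertices* of $g$ are the pairs $(i,gG_{\setminus i})$. An $i$-move changes only the vertex of type $i$. Write $\operatorname{ham}(g,g')$ for the number of $i$ with $\alpha_i(g)\ne\alpha_i(g')$, and let

$$B(x,r)=\{g\in X:\operatorname{depth}(x^{-1}g)\le r\}.$$

**Lemma 4.1** (Geometry).

*(a) If $x\in X$ and $g\in B(x,r)$, then $\operatorname{ham}(x,g)\le r$.*

*(b) If all but at most $k$ vertices of $g\in X$ are vertices of elements of $B(x,r)$, then $g\in B(x,r+k)$.*

*(c) Let $x,x'$ be independent and uniform on $X$. With probability at least $1-1/p$, no element of $X$ shares a vertex both with an element of $B(x,d-1)$ and with an element of $B(x',d-1)$.*

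*(d) Let $\mathcal K\subset X$ be non-empty, with at most $K+1$ elements and with $n_i$ distinct vertices of type $i$. For every $R\subset[d]$, the vector $(\alpha_i(g))_{i\in R}$ takes at most $1+\sum_{i\in R}(n_i-1)$ values on $\mathcal K$.*

*Proof.* See Appendix A.2. □

Part (b) is the obstruction to merging. However many states of depth $r$ are known, reaching depth $r+k$ requires $k$ new vertices at once. Part (d) is needed to obtain the exact order when $N$ is much smaller than $T$.

### 4.4 The targets

Let $\Omega=X\times[2p]^d$. A state is an element $g$ together with one *key* for each of its vertices, and functions of $g$ are also regarded as functions of the state. The proposal $\kappa$ picks $i$ and $\beta$ uniformly, performs the move (2), and redraws the $i$th key uniformly. It is symmetric and known to the algorithm.

The instance is random. Independently for each vertex, declare a uniformly chosen set of $p$ of its $2p$ keys to be *open*. Let $A$ be the set of states whose $d$ keys are all open, and let $\tilde\pi=\mathbb 1_A$. Independently, take i.i.d. standard Gaussians $s_i(\beta)$ and a uniform sign $\sigma$. Define

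$$S(g)=\frac1{\sqrt d}\sum_{i=1}^ds_i(\alpha_i(g)),\qquad U=A\cap\{-2\le S\le\tfrac14\},\qquad F=A\cap\{S\ge\tfrac12\},\tag{3}$$

and set $\mu=\pi(\cdot\mid U)$ and $f=\sigma\mathbb 1_F$.

**Lemma 4.2** (Spectral gap). *If $p$ is large enough in terms of $d$ and $K$, then for every choice of open keys the Metropolis kernel has acceptance rate $1/2$ and spectral gap at least $1/(4d)$.*

*Proof.* See Appendix A.3. □

**Theorem 4.3.** *Let $W=2$ and $\varepsilon=1/10$. There is an absolute constant $c>0$ such that the following holds on the space above, with $d=\lfloor T/4\rfloor$, $K=\max(9\,d!,NL+1)$ and $p$ sufficiently large.*

*(i) If $1\le L\le cT/\log N$, no $(N,L)$-algorithm performs sampling on all admissible instances.*

*(ii) If $1\le L\le cT/\log^2N$, no $(N,L)$-algorithm performs estimation on all admissible instances.*

*Proof.* See Appendix A.4. □

## 5 Random-scan Metropolis on the unit cube

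The proposal of Section 4 was designed to give the exact order. A polylogarithmic limit already holds for a standard proposal.

**Theorem 5.1.** *Let $W=2$, $\varepsilon=1/10$, $T\ge6$ and $d=\lfloor T/6\rfloor$. On $\Omega=[0,1]^d$, let $\kappa$ replace a uniformly chosen coordinate by a uniform value. There is an absolute constant $c>0$ such that an $(N,L)$-algorithm that succeeds on all admissible instances must have*

$$L\ge\frac{cT}{\log^2(NT)}\ \text{ for sampling},\qquad L\ge\frac{cT}{\log^3(NT)}\ \text{ for estimation}.$$

*Proof.* See Appendix A.5. □

Thus random-scan Metropolis can mix from a warm start in $O(d)$ steps on a class of targets for which every sampler with polynomially many processors needs order $d/\log^2d$ rounds.

## 6 Conclusions

We have determined the worst-case value of $N$ parallel density evaluations when all that is known is a relaxation time and a warm start. The speed-up is of order $\log N$ for selecting states or averaging them with non-negative weights, and of order $\log^2N$ for general estimators. Larger gains, such as those observed by Schwedes and Calderhead (2021) or proved by Grazzi and Zanella (2025), must rely on further structure of the problem.

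The results concern fixed accuracy, and we have not determined the optimal dependence on $\varepsilon$ and $W$. Our hard targets have hard constraints and supply no gradient information, and the initial distribution is accessed only through draws. The constants in Algorithm 1 are not optimised, and we make no claim about its practical efficiency.

## A Proofs

We use three classical inequalities.

* **Harris (1960).** For independent Bernoulli variables, an increasing event and a decreasing event are non-positively correlated.
* **Weil (1948).** If $\phi\in\mathbb F_p[\beta]$ has degree between $1$ and $K<p$, then $|\sum_\beta e_p(\phi(\beta))|\le K\sqrt p$. Here $e_p$ is the standard additive character of $\mathbb F_p$.
* **Dudley (1967).** A centred Gaussian process $Z$ on a finite set satisfies $\mathbb E\max Z\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$. Here $\mathcal N(u)$ is the covering number at radius $u$ for the distance $\|Z_y-Z_{y'}\|_{L^2}$.

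### A.1 Proof of Proposition 3.1

On mean-zero functions, $\bar P$ has spectrum in $[0,1-1/(2T)]$. Also $\|d\mu/d\pi-1\|_{L^2(\pi)}\le\sqrt W$. For $t=\lceil2Ta\rceil$ it follows that

$$|\mu\bar P^tf-\pi(f)|\le\sqrt We^{-a}=\varepsilon/4.$$

The endpoints of $m\ge2/\varepsilon^2$ independent chains of length $t$, with equal weights, therefore have mean squared error at most $\varepsilon^2$. Running $\lceil2/\varepsilon^2\rceil$ such chains one after another proves the last claim.

Now let $N\ge C_0\varepsilon^{-8}$, $m=\lfloor\sqrt N\rfloor$ and $k=\lfloor\frac12\log_2N\rfloor$. Step 2 of Algorithm 1 simulates $m$ chains of length $t$ in $\lceil t/k\rceil$ rounds, which proves the bound on $L_+$.

For estimation, take $D=\lfloor\log_{36}(m\varepsilon^2/2)\rfloor$ and $\tau=\lceil Ta^2/(2D^2)\rceil$. For large $C_0$ we have $c\log N\le D\le k$. The number of rounds is then $\lceil D\tau/k\rceil\le2+Ta^2/(2Dk)$, as required.

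*Bias.* Define $\theta>0$ by $\cosh^2\theta=1/\xi$. Then $2/\xi-1=\cosh2\theta$, and $\cosh\theta\le e^{\theta^2/2}$ gives $\theta^2\ge\tau/(2T)$. Hence

$$\sup_{[0,\xi]}|q|=\frac1{\cosh(2D\theta)}\le2e^{-D\sqrt{2\tau/T}}\le2e^{-a}.$$

Since $q(1)=1$, the bias equals $\langle d\mu/d\pi-1,\;q(\bar P^\tau)(f-\pi(f))\rangle_\pi$. Its modulus is at most $2\sqrt We^{-a}=\varepsilon/2$.

*Variance.* All roots of $q$ are positive, so its coefficients alternate in sign. With $z=2/\xi-1$,

$$\sum_j|w_j|=|q(-1)|=\frac{C_D(z+2)}{C_D(z)}\le6^D.$$

The inequality uses $\operatorname{arccosh}(z+2)-\operatorname{arccosh}z\le\operatorname{arccosh}3<\log6$, which follows from concavity, and $\cosh(x+y)\le e^y\cosh x$ for $y\ge0$. The variance is thus at most $36^D/m\le\varepsilon^2/2$. □

### A.2 Proof of Lemma 4.1

We first record two facts about $g\in G$.

**(F1)** *If $w$ ends in a letter of type $i$, then $g(w)$ depends only on $gG_{\setminus i}$.*

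Indeed, $gh=g+g(h-1)$, and for $h\in G_{\setminus i}$ no word of $g(h-1)$ ends in type $i$.

**(F2)** *If $w'$ and $w''$ have no type in common, then $g(w')g(w'')=\sum_wg(w)$, where $w$ runs over all interleavings of $w'$ and $w''$.*

To see this, write $g=(1+a_1)\cdots(1+a_m)$ with each $a_l$ in some $V_i$. For $w=w_1\cdots w_k$,

$$g(w)=\sum_{l_1<\dots<l_k}a_{l_1}(w_1)\cdots a_{l_k}(w_k).$$

Multiply the expansions for $w'$ and $w''$. No index contributes to both words in a non-zero term, so sorting the indices gives (F2). By iteration, a product of coefficients of letters of distinct types is the sum of $g(w)$ over all orderings $w$ of those letters.

**(a)** Let $u=x^{-1}g$. Then $u(t_{i1})=\alpha_i(g)-\alpha_i(x)$, and $\operatorname{ham}(x,g)$ of these coefficients are non-zero. Their product is non-zero, so by (F2) some word of that length has a non-zero coefficient in $u$.

**(b)** Again let $u=x^{-1}g$. Suppose that some word $w$ with $u(w)\ne0$ has a letter of type $j$ at a position greater than $r$. We claim that some such word *ends* in that type.

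Choose such a word with the fewest letters after the letter of type $j$. Write it as $w'w''$, where $w'$ ends at that letter. In any other interleaving of $w'$ and $w''$, the letter of type $j$ occurs later and is followed by fewer letters. By minimality, all these interleavings have coefficient zero. Thus (F2) gives $u(w')u(w'')=u(w'w'')\ne0$. So $u(w')\ne0$, which proves the claim.

By (F1), every $g'\in gG_{\setminus j}$ then has $\operatorname{depth}(x^{-1}g')>r$. Hence the vertex of $g$ of type $j$ belongs to no element of $B(x,r)$. If $u$ had a word of length at least $r+k+1$, this would apply to the types of its last $k+1$ letters, contrary to the hypothesis.

**(c)** We first show that $|X|\ge p^{K^d}$. Call an element a *loop* if it is produced from $1$ by a sequence of moves ending with $\alpha=0$. Such sequences can be concatenated and reversed, so the loops form a group contained in $X$.

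Write $[a,b]=ab-ba$. For $a=v_{d-1}(\beta_{d-1})$ and $b=v_d(\beta_d)$, the element

$$(1+a)(1+b)(1-a)(1-b)=1+[a,b]$$

is a loop. Next, let $1+\omega$ be a loop that uses only types greater than $i$, where every word of $\omega$ contains all those types. Set $\alpha_i$ to $\beta_i$, run this loop, reset $\alpha_i$ to zero, and run the loop backwards. The same calculation shows that the result is the loop $1+[v_i(\beta_i),\omega]$. By induction,

$$1+[v_1(\beta_1),[v_2(\beta_2),\dots,[v_{d-1}(\beta_{d-1}),v_d(\beta_d)]\dots]]$$

is a loop for all $\beta_1,\dots,\beta_d$.

These loops multiply by adding their brackets, so $X$ contains $1$ plus the linear span of the brackets. The part of a bracket with types in increasing order is $v_1(\beta_1)\cdots v_d(\beta_d)$. Since $p>K$, the vectors $v_i(\beta)$ span $V_i$ by Vandermonde's determinant. The span therefore has dimension at least $K^d$.

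Now let $\mathcal S$ be the set of algebra elements with constant term $1$ and depth less than $d$. It contains every $G_{\setminus i}$, and

$$\log_p|\mathcal S|=\sum_{k=1}^{d-1}\frac{d!}{(d-k)!}K^k\le2\,d!\,K^{d-1}.$$

If the conclusion of (c) fails, then $xuh=x'u'h'$ for some $u,h,u',h'\in\mathcal S$. Given $x$, this leaves at most $|\mathcal S|^4\le p^{K^d-1}$ values of $x'$, because $K\ge9\,d!$.

**(d)** Consider the $\mathbb F_p$-valued functions on $\mathcal K$ of the form $\text{const}+\sum_{i\in R}\phi_i(gG_{\setminus i})$. They form a space of dimension at most $1+\sum_{i\in R}(n_i-1)$. By (F2) and (F1), this space contains every monomial

$$\prod_{i\in R'}\alpha_i(g)^{k_i}=\prod_{i\in R'}g(t_{ik_i}),\qquad R'\subset R,\quad 1\le k_i\le K.$$

Each $\alpha_i$ takes at most $K+1$ values on $\mathcal K$. By Lagrange interpolation, the space therefore contains every function of $(\alpha_i)_{i\in R}$. Its dimension is thus at least the number of values of this vector. □

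### A.3 Proof of Lemma 4.2

We use a standard criterion (compare Fannes et al., 1992).

**Lemma A.1.** *Let $E_1,\dots,E_d$ be orthogonal projections on a finite-dimensional Hilbert space. Suppose that for each $i\ne j$ the space is an orthogonal sum of subspaces invariant under $E_i$ and $E_j$, on each of which either they commute or $\|E_iE_j\|\le\lambda$. Then every non-zero eigenvalue of $H=\sum_i(I-E_i)$ is at least $1-(d-1)\lambda$.*

*Proof.* Put $h_i=I-E_i$. By Jordan's lemma, two projections split into common invariant blocks of dimension at most two. On a block where they commute, $h_ih_j+h_jh_i\ge0$. On any other block they have rank one and meet at an angle $\vartheta$ with $0\le\cos\vartheta\le\lambda$. There $h_i+h_j$ has eigenvalues $1\pm\cos\vartheta$, so $(h_i+h_j)^2\ge(1-\lambda)(h_i+h_j)$.

In both cases $h_ih_j+h_jh_i\ge-\lambda(h_i+h_j)$. Summing over pairs gives $H^2\ge(1-(d-1)\lambda)H$. □

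Let $E_i$ be averaging over $i$-lines, and fix $i\ne j$. Let $Z$ be the span of the brackets $[t_{ik},t_{jl}]$. Every orbit of the $i$-moves and $j$-moves in $X$ contains some $g_0$ with $\alpha_i=\alpha_j=0$. Consider the distinct elements

$$g_0(1+v_i(\alpha))(1+v_j(\beta))(1+\omega)=g_0(1+v_j(\beta))(1+v_i(\alpha))\big(1+\omega+[v_i(\alpha),v_j(\beta)]\big),$$

where $\alpha,\beta\in\mathbb F_p$ and $\omega\in Z$. The group $1+Z$ commutes with $1+V_i$ and $1+V_j$. So a $j$-move changes $\beta$ and fixes $(\alpha,\omega)$, while an $i$-move changes $\alpha$ and fixes $(\beta,\ \omega+[v_i(\alpha),v_j(\beta)])$. This set is therefore closed under both moves and contains the orbit. It suffices to check the hypothesis of Lemma A.1 on it.

For each character $\chi$ of $Z$, the functions $\chi(\omega)u(\alpha,\beta)$ form an invariant subspace. If $\chi$ is trivial, $E_i$ and $E_j$ commute on it. Otherwise, the ranges of $E_j$ and $E_i$ consist respectively of the functions

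$$\chi(\omega)u(\alpha)\qquad\text{and}\qquad\chi(\omega)\,e_p(\Phi(\alpha,\beta))\,u'(\beta),$$

where $\Phi=\sum_{k,l=1}^Km_{kl}\alpha^k\beta^l$ is a non-zero polynomial. Hence $\|E_iE_j\|$ is the norm of the $p\times p$ matrix $\Gamma=p^{-1}\big(e_p(\Phi(\alpha,\beta))\big)$.

Fix $\alpha$. The polynomial $\Phi(\alpha,\cdot)-\Phi(\alpha',\cdot)$ has no constant term, and it vanishes identically for at most $K$ values of $\alpha'$. Weil's bound applies to all other $\alpha'$. The absolute row sums of $\Gamma\Gamma^*$ are therefore at most $K/p+K/\sqrt p$, and $\|\Gamma\|\to0$ as $p\to\infty$. Since $X$ is connected by moves, Lemma A.1 gives $H\ge1/2$ on mean-zero functions on $X$, for large $p$.

Finally, identify $A$ with $X\times[p]^d$ by numbering the open keys at each vertex. Let $\Pi_i$ average over the $i$th key number. Every proposed move is accepted with probability $1/2$, so

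$$I-P=\frac1{2d}\sum_i(I-E_i\otimes\Pi_i).$$

On functions of $g$ alone, the sum equals $H$. Their orthogonal complement splits into invariant subspaces on each of which some $\Pi_i$ vanishes, and there the sum is at least $1$. The gap is thus at least $1/(4d)$. □

### A.4 Proof of Theorem 4.3

Put $\rho=120L\log_2N$. Under either hypothesis, choosing $c$ small ensures that $d\ge2$ and makes $\rho/d<1$ as small as we wish. Below, $o(1)$ refers to $p\to\infty$ with all other parameters fixed, and is uniform over algorithms. We fix the algorithm's random seed and average over it at the end.

**Step 1: the initial draws.** Under $\pi$, the vector $\alpha$ is uniform on $\mathbb F_p^d$, because its law is invariant under uniform resampling of each coordinate. The values of $S$ at two vectors that agree in no coordinate are independent standard Gaussians. By Chebyshev's inequality, $\pi(U)$ and $\pi(F)$ converge in probability to the corresponding Gaussian probabilities, which exceed $0.57$ and $0.3$. Also $|A|=2^{-d}|\Omega|$.

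Draw the instance together with $NL$ independent uniform points of $\Omega$, which we call *roots*. Condition the whole experiment on all roots lying in $U$. Given the instance, the roots are then independent draws from $\mu$, and we hand them to the algorithm.

The conditioning event has probability bounded away from zero as $p\to\infty$. Hence the following still hold with probability $1-o(1)$:

* the instance is admissible and $\pi(F)\ge0.3$;
* no two roots agree in any coordinate $\alpha_i$;
* every pair of roots satisfies the conclusion of Lemma 4.1(c).

Fix roots with the last two properties. The open keys, the array $s$ and the sign $\sigma$ remain independent. The keys of the roots are conditioned to be open, and $s$ is conditioned on $S(x)\in[-2,1/4]$ for each root $x$.

**Step 2: new vertices are rare.** In the *blind run*, the algorithm is given the correct values of $\tilde\pi$ but is always told that $f=0$. This run depends only on the roots and the open keys. For a sampler it is the true run, and we treat the output as one more query in round $L+1$.

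Call a query *successful* if it lies in $A$. The *known states* are the roots and the successful queries. For a query $y$, let $k(y)$ be the number of its vertices that belong to no state known before its round.

The run examines at most $d(NL+1)$ vertex–key pairs besides those of the roots. Each newly examined pair is open with conditional probability $1/2+o(1)$. At a cost of $o(1)$ in probability, we may therefore take these pairs to be open independently with probability $1/2$ in this step.

The history before a round says that all keys of the known states are open, and that each failed query has a closed key. Given the first statement, the remaining pairs are independent, and the second statement is a decreasing event. Harris's inequality gives

$$\mathbb P(y\in A\mid\text{history})\le2^{-k(y)}.\tag{4}$$

Let $k_\ell$ be the largest $k(y)$ among the successful queries of round $\ell$, or zero if there are none. Let $M$ be the sum of $k(y)$ over all successful queries. By (4),

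$$\mathbb Ek_\ell\le\sum_{k\ge1}\min(1,N2^{-k})\le3\log_2N,\qquad\mathbb EM\le\tfrac12(NL+1)\le NL.$$

By Markov's inequality, the event

$$\mathcal G=\Big\{\sum_\ell k_\ell\le\rho,\ \ M\le N\rho\Big\}$$

fails with probability at most $1/20+1/120+o(1)$, which is less than $0.06$ for large $p$.

**Step 3: clusters.** On $\mathcal G$, we assign each known state to the *cluster* of a root $x$, so that states known by round $\ell$ lie in $B(x,k_1+\dots+k_\ell)$. Each root starts its own cluster, and we proceed by induction on $\ell$.

A successful query $y$ in round $\ell$ has $k(y)\le\rho<d$, so it shares a vertex with an earlier known state. By Lemma 4.1(c), all earlier known states with which it shares a vertex lie in one cluster. Assign $y$ to that cluster. Lemma 4.1(b) completes the induction.

By Lemma 4.1(a), every known state is within Hamming distance $\rho$ of its root. Let $M_x$ be the number of vertices occurring in the cluster of $x$, other than those of $x$ itself. Each of them is counted in some $k(y)$ when it first occurs in that cluster. Hence $\sum_xM_x\le M$.

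**Step 4: sampling.** Condition on a blind run in $\mathcal G$ and on the values $S(x)$ at the roots. Different roots involve disjoint entries of $s$. So $s$ is now Gaussian, with covariance at most the identity and with $|\mathbb Es_i(\beta)|\le2/\sqrt d$.

For a known state $y$ with root $x$, put $\Delta(y)=S(y)-S(x)$. For $y,y'$ in the same cluster,

$$|\mathbb E\Delta(y)|\le\frac{4\rho}d,\qquad\operatorname{Var}\Delta(y)\le\frac{2\rho}d,\qquad\operatorname{Var}\big(\Delta(y)-\Delta(y')\big)\le\frac{2\operatorname{ham}(y,y')}d.\tag{5}$$

Membership of $F$ requires $\Delta(y)\ge1/4$. The output of a sampler is either outside $A$ or a known state. It therefore lies in $F$ with probability at most

$$0.06+16\Big(\frac{2\rho}d+\frac{16\rho^2}{d^2}\Big)+o(1)\le0.1,$$

for small $c$ and large $p$. A correct sampler would give probability at least $0.3-0.1-o(1)$. This proves (i).

**Step 5: covering the known states.** For (ii) we must bound the maximum of $\Delta$. We use the random restriction argument of Dudley (1978).

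Let $\delta>0$, and suppose that the cluster of $x$ contains $J\ge2$ states at pairwise Hamming distance greater than $\delta$. Form $R\subset[d]$ by including each index independently with probability $\min(1,\delta^{-1}\log J)$. A given pair agrees on $R$ with probability at most $1/J$. The number of distinct restrictions to $R$ is at least $J$ minus the number of agreeing pairs, so its expectation is at least $J/2$.

A cluster has at most $K+1$ states. Lemma 4.1(d) therefore gives

$$\frac J2\le1+\frac{M_x\log J}\delta\le\sqrt J\Big(1+\frac{M_x}\delta\Big).$$

If $M_x\ge\delta$, the cluster thus has a $\delta$-net of size at most $16(M_x/\delta)^2$. If $M_x<\delta$, all its states are within Hamming distance $\delta$ of the root, since a changed coordinate gives a changed vertex by (F1). As $\Delta=0$ at every root, a single point covers all clusters of this second kind.

By (5), the covering numbers of the process $\Delta-\mathbb E\Delta$ satisfy

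$$\mathcal N\big(\sqrt{2\delta/d}\big)\le1+16(M/\delta)^2\le1+16(N\rho/\delta)^2,$$

and they equal one for $\delta\ge\rho$. Substituting $\delta=\rho z^2$ in Dudley's bound yields

$$\mathbb E\max_y\Delta(y)\le\frac{4\rho}d+C\sqrt{\frac{2\rho}d}\int_0^1\sqrt{\log(1+16N^2z^{-4})}\,dz\le\frac{4\rho}d+C'\sqrt{\frac{\rho\log N}d}.\tag{6}$$

**Step 6: estimation.** Under the hypothesis of (ii), the right side of (6) tends to zero with $c$. The maximum is non-negative, since the roots are known states. By Markov's inequality, for small $c$ and large $p$ the blind run queries a point of $F$ with probability at most $0.1$.

If it queries no such point, it coincides with the true run. Neither this event, nor the blind output $\hat m$, nor admissibility depends on $\sigma$. Averaging over $\sigma$ gives $\mathbb E_\sigma(\hat m-\sigma\pi(F))^2\ge\pi(F)^2$. The mean squared error, averaged over admissible instances, is therefore at least $0.09\,(0.9-o(1))$. This exceeds $\varepsilon^2=0.01$. □

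### A.5 Proof of Theorem 5.1

Suppose that $L$ is smaller than the stated bound, with $c$ small. Then $L\le T$, so $Q=3NT$ bounds the total number of roots and queries. Put

$$b=\Big\lfloor\frac d{2\log(20Q)}\Big\rfloor\ge2,\qquad\Lambda=\frac db\in\big[2\log(20Q),\,4\log(20Q)\big].$$

We work on the grid $[p]^d$, with $p\to\infty$, and extend all functions to be constant on the cells of $[0,1]^d$. An algorithm on the cube can be simulated on the grid by placing each root uniformly in its cell.

A *pattern* is an assignment of values to $b$ of the coordinates. Allow each pattern independently with probability $\exp(-\Lambda/\binom db)$, and forbid it otherwise. Let $A$ be the set of points containing no forbidden pattern, and let $\tilde\pi=\mathbb 1_A$. Define $S,U,F,\mu,f$ as in Section 4.4, with $\alpha(y)=y$.

**Spectral gap.** Fix $i\ne j$, and fix values of the other coordinates that contain no forbidden pattern. Put $\gamma=(b-1)/(d-1)$.

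Each value of $y_i$ independently passes all patterns that involve $i$ but not $j$ with probability $e^{-(1-\gamma)}$, and likewise for $y_j$. Each pair of surviving values independently gives a point of $A$ with probability $e^{-\gamma}$. This section of $A$ is thus the edge set of a dense random bipartite graph.

There are polynomially many sections in $p$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all side sizes, degrees and codegrees in all sections are within a factor $1+o(1)$ of their means. Every row of the two-step random walk on one side is then within $o(1)$ of uniform in total variation. Its second eigenvalue is therefore $o(1)$.

Let $E_i$ average over the points of $A$ that agree with a given point outside coordinate $i$. On each section, $E_i$ and $E_j$ fix the constants, and $\|E_iE_j\|^2$ on their orthogonal complement is this second eigenvalue. So Lemma A.1 applies with $\lambda=o(1)$.

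To prove connectivity, take $x,y$ and $i$ such that neither point contains a forbidden pattern avoiding coordinate $i$. Each value for that coordinate independently puts both points in $A$ with probability at least $e^{-2}$. By a union bound, with probability $1-o(1)$ such a value exists for all these triples. Any two points of $A$ can then be made to agree in coordinates $1,\dots,d$ in turn, without leaving $A$.

Finally, by the degree estimates, every coordinate line that meets $A$ contains $(1+o(1))p/e\ge p/3$ points of $A$. On the cube this gives

$$I-P\ge\frac1{3d}\sum_i(I-E_i\otimes\Pi_i),$$

where $\Pi_i$ averages coordinate $i$ within its cell. As in Appendix A.3, the gap is at least $1/(6d)\ge1/T$.

**Lower bound.** Points that agree in no coordinate have independent patterns and scores. By Chebyshev's inequality, $|A|/p^d\to e^{-\Lambda}$ in probability, and $\pi(U)$ and $\pi(F)$ have the same limits as before. We may therefore generate the roots as in Step 1 of Appendix A.4, omitting the condition from Lemma 4.1(c), and define the blind run in the same way.

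Suppose that a query $y$ is at Hamming distance greater than $r_0=\Lambda\log(2Q)$ from every known state. A given known state contains a fraction at most $e^{-br_0/d}=1/(2Q)$ of the patterns of $y$. So at least half of these patterns occur in no known state. Harris's inequality, applied as in (4), gives

$$\mathbb P(y\in A\mid\text{history})\le e^{-\Lambda/2}\le\frac1{20Q}.$$

With probability at least $19/20$, every known state is therefore within Hamming distance

$$\rho=(L+1)r_0\le CL\log^2(NT)$$

of some root. Define $\Delta$ relative to such a root. The first two bounds in (5) hold unchanged.

For sampling, $\rho/d$ tends to zero with $c$, and Step 4 gives a contradiction. For estimation, the standard bound on the maximum of $Q$ Gaussian variables gives

$$\mathbb E\max_y\Delta(y)\le\frac{4\rho}d+2\sqrt{\frac{\rho\log Q}d}.$$

This tends to zero with $c$ when $L\le cT/\log^3(NT)$, and Step 6 gives a contradiction. □
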